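# Near-Optimal Significant Pattern Mining with Arbitrary Ordinal Utility under Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran, Fukuchi, Akimoto and Sakuma posed the problem of finding the most useful patterns while controlling the familywise error rate (FWER). Their method improves on a Bonferroni baseline, but leaves open how much utility is attainable. We answer this question up to a constant factor in the significance level, for independent tests and any total preference order on *sets* of patterns. Our procedure selects the best set that a working model finds credible. It then corrects only for that set and for the patterns that could have improved it.

The procedure controls the FWER at level α whenever each null p-value is independent of the others, even if the working model is wrong. Suppose the model is right, and is an independent two-group model with monotone likelihood ratios and null probabilities at least ε. Then, with probability 1 − δ, the output is at least as useful as that of any given procedure of level εδα/(8 ln(2e/δ)). This factor does not depend on the number of patterns, the size of the output or the preference. We also determine the exponential rate at which strong FWER control can match a Bayesian oracle in the worst case. For identically distributed tests and outputs of bounded size, a variant needs no working model.

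## 1 Introduction

Statistically significant pattern mining (SSPM) searches for patterns associated with a class label while limiting the chance of a false discovery. A user seldom needs every significant pattern. Tran et al. [1] therefore ordered the patterns by usefulness and asked for the best ones that can be certified. Their procedure, SPUR, stops spending significance on a pattern once a more useful one has been found.

In this study, we ask for the best that *any* procedure can do. We allow an arbitrary ranking of the sets that might be reported. For example, a physician may want the cheapest effective drug for each of several patient groups. A drug may also be worthless unless it is shown to work in two groups. Such preferences are not sums of scores of single patterns.

There are three difficulties.

First, strong FWER control imposes a constraint for every configuration of true and false hypotheses. Optimal procedures have been computed only for very few hypotheses or for symmetric problems.

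Second, the patterns that deserve significance depend on the data. If two patterns are useful only together, each deserves it only when the other looks promising. We show that this can defeat every deterministic monotone procedure, and every procedure that allows arbitrary dependence among the null p-values.

Third, a Bayesian analyst has neither difficulty. She reports the best set whose posterior error probability is small, however many sets she has examined. Her guarantee depends on her prior, and it is not clear that a procedure valid without the prior can keep up with her.

We show that it can. Our contributions are as follows.

- We propose NEMO (NEar-Miss correction for Ordinal utility). It controls the FWER when each null p-value is independent of the others (Theorem 2).
- Under a correctly specified independent two-group model with monotone likelihood ratios and null probabilities at least ε, NEMO at level α matches the Bayesian oracle of level β except with probability about $e^{1-\varepsilon\alpha/\beta}$ (Theorem 3). For fixed ε and a fixed failure probability, it is therefore optimal among all procedures up to a constant factor in the level (Corollary 4).
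- As the levels tend to zero, no valid procedure can guarantee a failure probability below $e^{-\varepsilon\alpha/\beta}$ (Theorem 5).
- For identically distributed continuous p-values and reports of at most $k$ patterns, a variant that does not know the model is optimal up to a factor $O(k)$, again for fixed ε and failure probability (Theorem 6).

Sections 2 and 3 give related work and preliminaries. Section 4 defines the problem, Section 5 presents the method, and Section 6 states its guarantees. The proofs are in the appendices.

## 2 Related Work

Much of SSPM builds on Tarone's exclusion of untestable hypotheses [2, 3]. Ordinal utility was introduced in [1], and the idea of not paying for useless patterns comes from there. SPUR is analyzed under independence between true and false hypotheses. We also require independence among the true hypotheses, and Proposition 1 shows that this extra requirement cannot simply be dropped.

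Optimal weights for the Bonferroni method are known for additive objectives [4, 5]. Fully optimal FWER procedures have been obtained for very few hypotheses, or for exchangeable hypotheses with symmetric objectives such as average power [6, 7, 8]. Spector and Janson [9] optimize structured discoveries under a Bayesian error constraint. Focused BH [10] controls the false discovery rate after certain filters. To our knowledge, no earlier procedure with strong FWER control has a constant-factor guarantee for arbitrary preferences.

We borrow several ideas. Zrnic and Fithian [11] correct only for selections that were plausible given the data. Thresholds that depend on other p-values appear in [12, 13]. Our entry thresholds are analogous to critical values in auctions [14]. The first-moment bound in Theorem 3 is a weighted form of the sampling lemma of Clarkson [15] and Gärtner and Welzl [16], and the counting in Theorem 6 is in the same tradition.

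## 3 Preliminaries

### 3.1 Multiple testing

Let $H$ be a set of $m$ null hypotheses, one for each pattern, and let $T\subseteq H$ be the true ones. We observe p-values $p=(p_h)_{h\in H}$. We write $(u,p_{-h})$ for $p$ with $p_h$ replaced by $u$.

Each hypothesis has a known null law $\nu_h$ on $[0,1]$. This is the uniform law for a continuous test, and it can be the exact null law for a discrete test. A procedure, possibly randomized, returns a set $R\subseteq H$. Its FWER is $\Pr[R\cap T\ne\emptyset]$.

### 3.2 Assumptions and the target problem class

**Assumption 1 (independent nulls).** For each $h\in T$, $p_h$ is independent of $p_{-h}$, and $\Pr[p_h\le u]\le\nu_h([0,u])$ for all $u$.

A procedure is *valid at level* $\alpha\in(0,1)$ if its FWER is at most α for every $T$ and every law satisfying Assumption 1. The next assumption is used only to evaluate utility.

**Assumption 2 (two-group model [17]).** The pairs $(\mathbf 1\{h\in T\},p_h)$ are independent across $h$. We have $\Pr[h\in T]\ge\varepsilon>0$, and $p_h\sim\nu_h$ given $h\in T$. The local false discovery rate
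$$\ell_h(u)=\Pr[h\in T\mid p_h=u]$$
is nondecreasing in $u$.

The null probabilities and the alternative laws may differ between patterns. When true patterns are rare, ε is close to 1.

For example, take i.i.d. transactions and non-overlapping patterns, such as the cells of a categorical dataset. Condition on which pattern each transaction contains. The numbers of positive labels in the cells are then independent binomial variables with rates $\theta_h$. Exact binomial tests of $\theta_h\le\theta_0$, for a fixed $\theta_0$, satisfy Assumption 1. Assumption 2 holds if the rates are drawn independently from laws on $[\theta_0,1]$ that give mass at least ε to $\theta_0$.

We do not claim these assumptions for overlapping patterns, or for Fisher tests that share a class total.

## 4 Problem setting

### 4.1 Ordinal utility of reports

The user fixes a family $\mathcal R\subseteq 2^H$ of possible *reports* and a total preference order $\succ$ on it. The least preferred report is $\emptyset$. Ties are broken before the p-values are seen. We assume nothing else about the order. A procedure that rejects a set outside $\mathcal R$ is credited with the best report contained in that set.

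For the setting of [1], let $\mathcal R$ consist of the sets of mutually incomparable patterns. Let $\succ$ be any total order that extends their dominance relation. Our guarantees refer to the chosen extension.

### 4.2 Criterion for utility evaluation

We compare two procedures on the same data through $\Pr[R\succeq R']$. Define the *cost* of a set $Q$ by
$$L(Q,p)=\sum_{h\in Q}\ell_h(p_h).$$
Under Assumption 2,
$$\Pr[Q\cap T\neq\emptyset\mid p]=1-\prod_{h\in Q}\bigl(1-\ell_h(p_h)\bigr)\ \ge\ 1-e^{-L(Q,p)}.\tag{1}$$

**Definition (oracle).** The oracle report $R_\beta$ is the most preferred report whose posterior error probability (1) is at most β.

The oracle need not be valid in the sense of Section 3.2.

### 4.3 Existing approaches and their limitations

A procedure is *monotone* if lowering p-values never removes a rejection. Examples are weighted Bonferroni, the procedures of Holm and Hommel, and every closed test with monotone local tests.

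**Proposition 1.** Fix $\alpha\in(0,1)$. For even $m\to\infty$, there are instances satisfying Assumption 2 with $\varepsilon\to1$, whose nonempty reports are $m/2$ disjoint pairs, with the following properties. Call a run successful if it rejects a pair of two false null hypotheses.

(a) Suppose a procedure has FWER at most α whenever the true null p-values have marginals $\nu_h$ and, as a vector, are independent of the other p-values. Then it succeeds with probability at most α.

(b) A deterministic monotone procedure that is valid at level α succeeds with probability at most $-\ln(1-\alpha)+o(1)$.

(c) NEMO at level α, with suitable inputs, succeeds with probability tending to 1.

*Proof.* Appendix B.1.

Part (a) covers every procedure that has the guarantee stated for SPUR.

## 5 Proposed method

### 5.1 The proposed method: NEMO

NEMO takes nondecreasing functions $\ell_h:[0,1]\to[0,1]$ from a working model, a budget $b\in(0,1)$, and a cutoff $a\in[0,1)$. Unless stated otherwise, $a=\alpha/(1+\alpha)$. A report $Q$ is *feasible* if $L(Q,p)\le b$.

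**Algorithm 1 (NEMO).**

1. Find the most preferred feasible report $R^*$.
2. For $h\in R^*$, set $c_h=\nu_h\{u:\ell_h(u)\le\ell_h(p_h)\}$.
3. For $h\notin R^*$, set $c_h=\nu_h\{u:\ell_h(u)\le b-d_h\}$, where
$$d_h=\min\{L(Q\setminus\{h\},p):\ h\in Q,\ Q\succ R^*\}$$
and $\min\emptyset=\infty$.
4. Let $\Lambda=\sum_h c_h$. Return $R^*$ if $\Lambda\le a$, and $\emptyset$ otherwise.

The algorithm solves at most $m+1$ optimization problems over $\mathcal R$. Their difficulty depends on the preference.

### 5.2 An intuitive explanation

Suppose that $\nu_h$ is uniform and $\ell_h$ is strictly increasing. A reported pattern is then charged its own p-value. An unreported pattern is charged its *entry threshold*: the p-value it would have needed to produce a better report, with the other p-values unchanged.

Consider single-pattern reports $\{1\}\succ\{2\}\succ\cdots$, each feasible when its p-value is at most $t$. If $J$ is the first feasible index, then $\Lambda=p_J+(J-1)t$. The patterns after $J$ cost nothing. If the reports are disjoint pairs, a pattern is charged only when its partner is already credible.

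For a discrete test, $c_h=0$ when no attainable p-value reaches the entry threshold. Thus Tarone's trick is built in.

### 5.3 A variant without a working model

Suppose that the $\nu_h$ are uniform and that every report has at most $k$ elements. For $X\subseteq H$, let $\mathrm{best}(X)$ be the most preferred report contained in $X$, and let
$$W(X)=|\mathrm{best}(X)|+\bigl|\{h\notin X:\ \mathrm{best}(X\cup\{h\})\succ\mathrm{best}(X)\}\bigr|.$$

**Algorithm 2 (NEMO-BH).**

1. Run the Benjamini–Hochberg procedure [18] at a level $q\in(0,1)$. That is, let $r$ be the largest $j\ge0$ such that at least $j$ p-values are at most $qj/m$, and let $X=\{h:p_h\le qr/m\}$. Then $|X|=r$.
2. Return $\mathrm{best}(X)$ if $(qr/m)\,W(X)\le\alpha(1-q)$, and $\emptyset$ otherwise.

## 6 Theoretical analysis

### 6.1 FWER guarantee

**Theorem 2 (FWER control).** Under Assumption 1, for every preference, every budget and all nondecreasing functions $\ell_h$, the output of NEMO satisfies
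$$\mathrm E|R\cap T|\le\frac{a}{1-a}.$$
In particular, NEMO with $a=\alpha/(1+\alpha)$ is valid at level α.

*Proof.* Appendix A.2.

The proof embeds NEMO in a weighted Bonferroni test whose weights depend on the data. Such weights are usually invalid, because a small p-value can attract weight to itself. Here, lowering $p_h$ can only raise the charges of other patterns at any fixed standard of usefulness. It therefore cannot increase the weight of $h$.

### 6.2 Utility guarantee

NEMO is useful only if it rarely withholds $R^*$. This is our main result.

**Theorem 3 (matching the oracle).** Suppose Assumption 2 holds and NEMO uses its functions $\ell_h$. For every preference and every report $Q$ with $\Pr[R^*\succeq Q]>0$,
$$\mathrm E[\Lambda\mid R^*\succeq Q]\le\frac b\varepsilon,\qquad \Pr[\Lambda>a\mid R^*\succeq Q]\le e^{1-\varepsilon a/b}.$$
Moreover, $R^*\succeq R_\beta$ for $\beta=1-e^{-b}$. Hence
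$$\Pr[R\succeq R_\beta]\ge1-e^{1-\varepsilon a/b}.$$

*Proof.* Appendix A.3.

Each charge corresponds to a change of one p-value after which that pattern is selected. The expected charge is therefore at most $1/\varepsilon$ times the expected cost of the selected report. The exponential tail uses the total order: after one change, the changes that would have done better are still charged.

**Corollary 4 (comparison with all procedures).** Assume the setting of Theorem 3.

(a) Let $\delta\in(0,1)$ and $b=\varepsilon a/\ln(2e/\delta)$. Let $R'$ be any procedure that is valid at a level
$$\alpha'\le\frac{\varepsilon\delta\alpha}{8\ln(2e/\delta)}.$$
Then $\Pr[R\succeq R']\ge1-\delta$. It is enough that $R'$ has FWER at most $\alpha'$ on average over the model.

(b) Let $a_0=\alpha/(1+2\alpha)$ and $b=\varepsilon a_0$, and draw $a$ uniformly from $[0,2a_0]$, independently of the data. This version is valid at level α. With $\beta=1-e^{-b}$, it satisfies
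$$\Pr[R\succeq Q]\ge\tfrac12\Pr[R_\beta\succeq Q]\quad\text{for every report }Q.$$

*Proof.* Appendix B.2.

In (b), $\beta\approx\alpha$ when α is small and true patterns are rare. At nearly the same level, NEMO then earns at least half of the oracle's expected utility. This holds simultaneously for every nonnegative numerical utility that respects the order.

### 6.3 A matching lower bound

**Theorem 5.** Fix $\varepsilon\in(0,1)$ and $\kappa>0$. As $\beta\to0$, there are instances with single-pattern reports, satisfying Assumption 2, on which every procedure valid at level $\alpha=\kappa\beta/\varepsilon$ has
$$\Pr[R\succeq R_\beta]\le1-e^{-\kappa}+o(1).$$

*Proof.* Appendix B.3.

Consider the smallest level at which the oracle can be matched, on every instance, with failure probability δ. Theorems 3 and 5 place it between
$$\frac\beta\varepsilon\ln\frac1\delta\qquad\text{and}\qquad\frac\beta\varepsilon\Bigl(1+\ln\frac1\delta\Bigr),$$
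up to a factor $1+o(1)$ as $\beta\to0$. In this sense, arbitrary preferences over sets are barely harder than a ranking of single patterns.

### 6.4 Guarantees without a working model

**Theorem 6.** In the setting of Section 5.3, the following hold.

(a) NEMO-BH is valid at level α.

(b) If $p$ is exchangeable, the test in step 2 fails with probability at most $3(2/3)^{\kappa}$, where $\kappa=\alpha(1-q)/(kq)$.

(c) Let $\delta\in(0,1)$ and $q=\alpha/(3k\ln(9/\delta))$. Suppose Assumption 2 holds with identically distributed pairs, and the p-values have a continuous distribution function. Then $\Pr[R\succeq R']\ge1-\delta$ for every procedure $R'$ that is valid at a level
$$\alpha'\le\frac{\varepsilon\delta\alpha}{18k\ln^2(9/\delta)}.$$

*Proof.* Appendix B.4.

In (c), the competitor may know the sparsity and the signal distribution. NEMO-BH knows neither, and its loss does not grow with $m$.

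## 7 Conclusion

In independent two-group models with monotone likelihood ratios and null probabilities bounded away from zero, strong FWER control costs only a constant factor in the level, for every ordinal utility and any fixed failure probability. It suffices to pay for the reported patterns and for the entry thresholds of the others.

Three questions remain. One is the factor $e$ between the failure probabilities in Theorems 3 and 5. Another is whether the factor $k$ in Theorem 6 is needed. The last is which forms of overlap between patterns permit a similar guarantee.

## Appendix A: Proofs of Theorems 2 and 3

### A.1 Scores and charges

Number the reports $0,1,2,\dots$ from least to most preferred, and let $\mathrm{rk}(Q)$ be the number of $Q$. The *score* of $Q$ at $p$ is $\mathrm{rk}(Q)-L(Q,p)$ if $Q$ is feasible, and $-\infty$ otherwise. Since $b<1$, a more preferred feasible report has a strictly larger score. Thus $R^*(p)$ is the unique maximizer. Let $M(p)$ be its score.

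Let $y_h(u,p_{-h})$ be the largest score at $(u,p_{-h})$ of a report containing $h$, or $-\infty$ if there is no such report. For real $v$, define
$$\Lambda(v,p)=\sum_h\nu_h\{u:\ y_h(u,p_{-h})\ge v\}.$$
This function is nonincreasing in $v$ and in each cost $\ell_j(p_j)$.

The total charge in Algorithm 1 is $\Lambda(p):=\Lambda(M(p),p)$. To check this, first note that
$$y_h(u,p_{-h})\ge M(p)\ \Longrightarrow\ \ell_h(u)\le\ell_h(p_h).\tag{2}$$
Otherwise, the report attaining $y_h(u,p_{-h})$ would be feasible at $p$ with a score above $M(p)$.

For $h\in R^*$, the report $R^*$ itself gives the converse of (2), which yields step 2. For $h\notin R^*$, a report containing $h$ has score at least $M(p)$ exactly when it is feasible and preferred to $R^*$. This yields step 3.

For $x\ge0$, put
$$V_h^x(p)=\{u:\ y_h(u,p_{-h})>-\infty,\ \ \Lambda(y_h(u,p_{-h}),p)\le x\}.$$

**Lemma 7.** For all $p$ and $x\ge0$, $\sum_h\nu_h(V_h^x(p))\le x$.

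*Proof.* Let $I=\{v\in\mathbb R:\Lambda(v,p)\le x\}$. If $I$ is empty, the sum is zero. Otherwise, $I$ is an increasing union of half-lines $[v_n,\infty)$ with $v_n\in I$. By continuity of measure, the sum equals $\lim_n\Lambda(v_n,p)\le x$. ∎

### A.2 Proof of Theorem 2

Fix $h\in T$ and condition on $p_{-h}$. Write $V(z)=V_h^a(z,p_{-h})$. These sets have three properties.

1. $V(z)$ is an initial interval of $[0,1]$ with $\nu_h(V(z))\le a$. This follows from the monotonicity of $y_h$ and Λ, and from Lemma 7.
2. If $z\le z'$, then $V(z)\subseteq V(z')$. Indeed, $y_h(u,p_{-h})$ does not depend on $z$, while $\Lambda(v,(z,p_{-h}))$ is nonincreasing in $z$.
3. If $h\in R$, then $p_h\in V(p_h)$. Indeed, $y_h(p_h,p_{-h})=M(p)$ and $\Lambda(p)\le a$.

Let $Z,Z'$ be independent copies of $p_h$. By Assumption 1, $\Pr[Z\in U]\le\nu_h(U)$ for every initial interval $U$.

If $z\in V(z)$, property 1 gives $\Pr[Z'<z]\le\nu_h(V(z))\le a$. Using property 2 in the second step,
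$$(1-a)\Pr[Z\in V(Z)]\le\Pr[Z\in V(Z),\ Z'\ge Z]\le\Pr[Z\in V(Z')]\le\mathrm E\,\nu_h(V(Z')).$$
Averaging over $p_{-h}$ and using property 3, we obtain
$$(1-a)\Pr[h\in R]\le\mathrm E\,\nu_h(V_h^a(p)).$$
Sum over $h\in T$ and apply Lemma 7. ∎

### A.3 Proof of Theorem 3

Let $\gamma=b/\varepsilon$ and $A=\{p:R^*(p)\succeq Q\}$. Fix $x\ge0$ and $p\in A$.

Consider the pairs $(h,u)$ with $y_h(u,p_{-h})\ge M(p)$, measured by $\nu_h$ for each $h$. Their total mass is $\Lambda(p)$. By Lemma 7, those with $u\notin V_h^x(p)$ have mass at least $(\Lambda(p)-x)_+$.

Take such a pair, and put $p'=(u,p_{-h})$ and $v=y_h(u,p_{-h})$. We make three observations.

- Reports without $h$ have the same score at $p'$ as at $p$, and this score is at most $M(p)\le v$. Hence $M(p')=v$. By uniqueness of the maximizer, $h\in R^*(p')$.
- By (2), no cost is larger at $p'$ than at $p$. Hence $R^*(p)$ is feasible at $p'$, and $p'\in A$.
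- For the same reason, $\Lambda(p')=\Lambda(v,p')\ge\Lambda(v,p)>x$.

Let $f_h(p)=\mathbf 1\{p\in A,\ h\in R^*(p),\ \Lambda(p)>x\}$. We have shown that, for every $p$,
$$\mathbf 1_A(p)\,(\Lambda(p)-x)_+\le\sum_h\int f_h(u,p_{-h})\,\nu_h(du).\tag{3}$$

Let $\mu_h$ be the marginal law of $p_h$. By Bayes' rule, $\varepsilon\,\nu_h(du)\le\ell_h(u)\,\mu_h(du)$. The coordinates of $p$ are independent, so taking expectations in (3) gives
$$\mathrm E[\mathbf 1_A(\Lambda-x)_+]\le\frac1\varepsilon\,\mathrm E\sum_h\ell_h(p_h)f_h(p)\le\gamma\Pr[A,\ \Lambda>x].\tag{4}$$
The last step uses $L(R^*,p)\le b$.

Put $\Phi(x)=\mathrm E[(\Lambda-x)_+\mid A]$. This function is Lipschitz, and $\Phi'(x)=-\Pr[\Lambda>x\mid A]$ almost everywhere. Inequality (4) gives $\Phi(0)\le\gamma$, which is the first claim. It also gives $\Phi\le-\gamma\Phi'$ almost everywhere. Hence $\Phi(x)\le\gamma e^{-x/\gamma}$.

For $a\ge\gamma$,
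$$\gamma\Pr[\Lambda>a\mid A]\le\Phi(a-\gamma)\le\gamma e^{1-a/\gamma}.$$
For $a<\gamma$, the claimed bound exceeds 1.

Finally, (1) shows that $R_\beta$ is feasible when $\beta=1-e^{-b}$, so $R^*\succeq R_\beta$. Taking $Q=\emptyset$ gives the last claim. ∎

## Appendix B: Other proofs

### B.1 Proof of Proposition 1

Let $m$ be large, and set
$$g=m^{-1/3},\qquad t=\frac{g^2}{g^2+(1-g)^2}\le2g^2.$$
All p-values lie in $\{t,1\}$, with $\nu_h(\{t\})=t$. Each null hypothesis is false independently with probability $(g-t)/(1-t)\le g$, and then its p-value is $t$. Thus $\Pr[p_h=t]=g$, $\ell_h(t)\le2g$ and $\ell_h(1)=1$.

Call a pair *complete* if both of its p-values equal $t$. A successful run must reject a complete pair.

**(a)** Condition on which pairs have unequal p-values, and on those values. The other pairs are independent. Each equals $(t,t)$ with probability $t$, and $(1,1)$ otherwise.

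Now declare the members of these other pairs to be true nulls, and all remaining hypotheses to be false. The true nulls have marginals $\nu_h$, and the false ones have constant p-values. The procedure therefore has FWER at most α under this conditional law. Every complete pair consists of true nulls, so some complete pair is rejected with probability at most α. Average over the conditioning.

**(b)** Let $p^j$ be $p$ with pair $j$ set to $(t,t)$. Let $B(p)$ be the set of pairs $j$ that equal $(1,1)$ in $p$ and are rejected at $p^j$. For such pairs, the probability of $p^j$ is $g^2/(1-g)^2=t/(1-t)$ times that of $p$. The expected number of rejected complete pairs is therefore
$$\frac{t}{1-t}\,\mathrm E|B(p)|.$$

Fix $p$. Make the second member of each pair in $B(p)$ an independent true null with law $\nu_h$. Make each first member false, with p-value $t$. Make all other hypotheses false, with their values in $p$.

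If the second member of $j\in B(p)$ takes the value $t$, the data are coordinatewise at most $p^j$. By monotonicity, that member is rejected. Validity gives $1-(1-t)^{|B(p)|}\le\alpha$, so $t|B(p)|\le-\ln(1-\alpha)$. The success probability is at most $-\ln(1-\alpha)/(1-t)$.

**(c)** Use the true $\ell_h$ and $b=4g$. Every complete pair is feasible, and one exists except with probability $(1-g^2)^{m/2}\to0$. By Theorem 3, the report is withheld with probability at most $e^{1-(1-g)a/(4g)}\to0$. It contains a true null with probability at most $b\to0$. ∎

### B.2 Proof of Corollary 4

**(a)** Given $T$, the model satisfies Assumption 1. A valid competitor therefore has average FWER at most $\alpha'$. By (1),
$$\Pr[L(R',p)>b]\le\frac{\alpha'}{1-e^{-b}}\le\frac{2\alpha'}b\le\frac\delta2,$$
where we used $b<1$ and $a\ge\alpha/2$. Outside this event, $R'$ is feasible and $R^*\succeq R'$. By Theorem 3, $R^*$ is withheld with probability at most $\delta/2$.

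**(b)** Applying Theorem 2 for each value of $a$ bounds the FWER by $a_0/(1-2a_0)=\alpha$. Given the data, $R^*$ is withheld with probability at most $\Lambda/(2a_0)$. By Theorem 3, the mean of this quantity given $R^*\succeq Q$ is at most $1/2$. Since $R^*\succeq R_\beta$, the claim follows. ∎

### B.3 Proof of Theorem 5

Let $m=\lceil\beta^{-3/2}\rceil$ and $t=\beta^2/\varepsilon$, with reports $\{1\}\succ\dots\succ\{m\}\succ\emptyset$. All p-values lie in $\{t,1\}$, with $\nu_h(\{t\})=t$. Each null hypothesis is true with probability ε. A false one has p-value $t$ with probability $(\beta-\beta^2)/(1-\varepsilon)$.

Then $\Pr[p_h=t]=\beta$, $\ell_h(t)=\beta$ and $\ell_h(1)\to\varepsilon$. Let $J(p)$ be the first index with p-value $t$, or $m+1$ if there is none. For small β, the oracle reports $\{J\}$ when $J\le m$. Also, $\Pr[J=m+1]\to0$.

Fix a valid procedure. Let $\phi(p)$ be the probability that it reports $\{J(p)\}$ on data $p$, with $\phi(p)=0$ if $J(p)=m+1$. Put $\bar\alpha=\alpha/(1-t)^m$. Since $mt\to0$, we have $\bar\alpha=(1+o(1))\alpha$.

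Fix $p$. Make the hypotheses before $J(p)$ independent true nulls with laws $\nu_h$. Make the others false, with their values in $p$. Under this law, the data equal $p$ with probability at least $(1-t)^m$. For each $j<J(p)$, they equal $(t,p_{-j})$ with probability at least $t(1-t)^m$.

Reporting an index below $J(p)$ is an error under this law. Hence the procedure does so on data $p$ with probability at most $\bar\alpha=o(1)$. For the same reason,
$$\sum_{j<J(p)}\phi(t,p_{-j})\le\min\{J(p)-1,\ \bar\alpha/t\}.$$

Return to the two-group model. Each vector with $J\le m$ equals $(t,p_{-j})$ for exactly one pair $(p,j)$ with $j<J(p)$. Its probability is $\beta/(1-\beta)$ times that of $p$. Therefore
$$\mathrm E\,\phi\le\frac1{1-\beta}\,\mathrm E\min\{\beta(J-1),\ \beta\bar\alpha/t\}.$$
Here $\beta\bar\alpha/t\to\kappa$, and $\beta(J-1)$ converges in law to a standard exponential variable. The right side tends to $1-e^{-\kappa}$. ∎

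### B.4 Proof of Theorem 6

**(a)** Let $X_h$ be the set found in step 1 on data $(0,p_{-h})$, and let $t_h=q|X_h|/m$. Let $I_h$ indicate that $h\in\mathrm{best}(X_h)$ and $t_hW(X_h)\le\alpha(1-q)$. All three depend only on $p_{-h}$.

If $h\in X$, setting $p_h$ to zero does not change $X$. Thus $h\in R$ implies $p_h\le t_h$ and $I_h=1$. For $h\in T$, Assumption 1 gives
$$\Pr[h\in R]\le\mathrm E[t_hI_h]\le\frac{\mathrm E[t_hI_h\mathbf 1\{p_h>q\}]}{1-q}.\tag{5}$$

Fix $p$. Setting any p-value above $q$ to zero raises every count in step 1 by one. So there are $t$ and $Y$ such that $t_h=t$ and $X_h=Y\cup\{h\}$, with $h\notin Y$, for all $h$ with $p_h>q$.

Let $N=\{h:p_h>q,\ I_h=1\}$. If $N$ is nonempty, choose $h^*\in N$ with the least preferred $\mathrm{best}(X_{h^*})$. This report contains $h^*$. For every other $h\in N$, the report $\mathrm{best}(X_h)$ contains $h\notin X_{h^*}$, so it is different and hence strictly better. Adding $h$ to $X_{h^*}$ therefore improves the best report.

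It follows that $t|N|\le tW(X_{h^*})\le\alpha(1-q)$. Summing (5) over $T$ proves (a).

**(b)** The claim is trivial if $\kappa<1$, and the test passes if $r=0$. Given $r\ge1$, exchangeability makes $X$ a uniform $r$-subset. Let $\rho=km/r\ge k$. Let $D$ be the number of elements outside $X$ whose addition improves $\mathrm{best}(X)$.

Count the pairs $(X,S)$ in which $S$ consists of $j$ such elements. If $S\ne\emptyset$, then $\mathrm{best}(X\cup S)$ meets $S$. Given $X\cup S$, we can thus name an element of $S$ in at most $k$ ways, delete it, and repeat. Each union arises from at most $k^j$ pairs, so
$$\mathrm E\binom Dj\le k^j\binom m{r+j}\Big/\binom mr\le\rho^j.$$
By the binomial theorem, $\mathrm E(1+\frac1{2\rho})^D\le2$.

The test fails only if $W(X)>\kappa\rho$, which implies $D>(\kappa-1)\rho$. Since $(1+\frac1{2\rho})^\rho\ge\frac32$, Markov's inequality bounds the probability by $2(2/3)^{\kappa-1}=3(2/3)^\kappa$.

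**(c)** Our choice gives $q<0.16$ and $\kappa\ge2.5\ln(9/\delta)$. By (b), the test fails with probability at most $\delta/3$.

Put $C=2\ln(6/\delta)$ and $\eta=\varepsilon q/C$. Let ℓ be the common local false discovery rate, and let $G$ be the common distribution function. By the equality in (1), $R'$ contains an $h$ with $\ell(p_h)>\eta$ with probability at most $\alpha'/\eta\le\delta/3$.

The variables $G(p_h)$ are independent and uniform. Let $p_{(i)}$ be the $i$-th smallest p-value. For $Ci<m$ and $B\sim\mathrm{Bin}(m,Ci/m)$,
$$\Pr[G(p_{(i)})>Ci/m]=\Pr[B\le i-1]\le2^{i-1}\,\mathrm E\,2^{-B}\le2^{i-1}e^{-Ci/2}.$$
For $Ci\ge m$, the event is impossible. The sum over $i$ is at most $2e^{-C/2}=\delta/3$.

Suppose none of these three bad events occurs. Take $h\in R'$, with $p_h=p_{(i)}$. Since ℓ is nondecreasing,
$$\varepsilon p_h\le\int_0^{p_h}\ell\,dG\le\eta\,G(p_h)\le\varepsilon qi/m.$$
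Hence $r\ge i$ and $h\in X$. So $R'\subseteq X$, and $R=\mathrm{best}(X)\succeq R'$. ∎
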